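# Neural Collapse from Random Initialization Can Require Exponential Width for Three Orthogonally Separable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Min, Zhu and Vidal explain how gradient flow drives a two-layer ReLU network to Neural Collapse (NC) on orthogonally separable data. For two classes, a small random initialization and constant width suffice. For more classes, their analysis needs a data-dependent initialization and a dimension-free lower bound on the inter-class separation $\mu_d$. We show that these two conditions cannot both be dropped. For every fixed $K\ge3$, we construct $K$ orthogonally separable classes in $\mathbb R^D$, with $\mu_d\asymp D^{-1/2}$, on which a randomly initialized network of width up to $e^{cD}$ permanently maps all but two classes to the zero feature. The construction is extremal in two ways. Width $e^{O(D)}$ drives the loss to zero on every orthogonally separable dataset, and constant width does so once $\mu_d\gtrsim\sqrt{\log n/D}$, where $n$ is the sample size.

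## 1 Introduction

Trained classifiers often develop a simple last-layer geometry called *Neural Collapse* (NC) [2]. Min, Zhu and Vidal [1] derive a version of it from the gradient flow (GF) dynamics of a two-layer ReLU network on orthogonally separable data. Their argument has two stages:

1. *Inter-class separation*: while the weights are small, each neuron comes to be activated by exactly one class.
2. *Max-margin bias*: the neurons serving a class then collapse its features onto a ray.

The first stage must supply every class with a neuron. For two classes this is easy, since a balanced neuron with a random input weight and the appropriate output sign reaches its class with probability at least $1/2$ [3, 4]. For $K\ge3$, the analysis in [1] instead starts every neuron near one of the classes (*semi-local initialization*). It also imposes a stricter separability condition, which implies $\mu_d>1/(2K-3)$. Its authors expect this condition to be unnecessary in practice. They suggest that both requirements could be relaxed through a better understanding of the *regions of attraction* (ROAs) of the early dynamics.

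**Paper contributions.** We determine how small these regions can be when $K$ is fixed.

1. In Section 3, Theorem 1 shows that an ROA can have measure $e^{-\Omega(D)}$, already for $K=3$. Unless the width is exponential, the corresponding class is lost for the whole of training. No choice of balanced output weights independent of the input weights prevents this.
2. Theorem 2 gives matching bounds. The smallest possible ROA has measure $e^{-\Theta(D)}$. The worst-case width for learning all classes drops from exponential to constant at $\mu_d\asymp D^{-1/2}$, up to a factor $\sqrt{\log n}$.
3. In Section 4 we identify the cause. To reach the third class, a neuron must keep two competing classes in balance, and this balance is exponentially unstable.

**Notations.** We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$, entrywise for vectors. Let $\Pi=I_K-\frac1K\mathbf 1\mathbf 1^\top$, and let $\tilde e_k=\sqrt{K/(K-1)}\,\Pi e_k$ be the $k$-th *pseudo-label*. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K$, and $\Omega(\cdot)$ always denotes a positive quantity. Differential relations hold almost everywhere.

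## 2 Preliminaries

**Orthogonally separable data.** The data are $x_1,\dots,x_n\in\mathbb R^D\setminus\{0\}$ with one-hot labels $y_i\in\mathbb R^K$. The nonempty set $\mathcal I_k$ indexes class $k$.

**Assumption 1** (Orthogonal separability). There are $\mu_s,\mu_d>0$ such that $\cos(x_i,x_{i'})\ge\mu_s$ if $y_i=y_{i'}$, and $\cos(x_i,x_{i'})\le-\mu_d$ otherwise.

**Network and gradient flow.** The network is $f(x;\theta)=\sum_{j=1}^h v_j\langle w_j,x\rangle^+$, with last-layer feature $\phi_\theta(x)=(\langle w_j,x\rangle^+)_{j\le h}$. GF is the Clarke inclusion $\dot\theta\in-\partial\mathcal L(\theta)$ for the total cross-entropy loss $\mathcal L=\sum_i\ell_i$. It starts from $(w_j,v_j)=\epsilon(w_{j0},v_{j0})$. As in [1], the *shape* $(w_{j0},v_{j0})_{j\le h}$ is fixed first and $\epsilon$ is then taken small. The shape is *balanced* if $\|w_{j0}\|=\|v_{j0}\|$ for all $j$.

**Driven neurons.** Under GF, every neuron satisfies

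$$\dot w=\sum_i\xi_i\langle y_i-\hat y_i,v\rangle x_i,\qquad \dot v=\sum_i\langle w,x_i\rangle^+(y_i-\hat y_i).\tag{1}$$

Here $\hat y_i=\mathrm{softmax}(f(x_i;\theta))$, and $\xi_i\in[0,1]$ is a subgradient of the ReLU at $\langle w,x_i\rangle$. A *driven neuron* is a solution of (1) in which the $\hat y_i(t)$ are arbitrary measurable probability vectors. Positive multiples of driven neurons are driven neurons.

Put $b=\Pi v$. Both $v-b$ and $\|w\|^2-\|v\|^2$ are conserved (the latter as in [6]), and

$$\langle y_i-\hat y_i,v\rangle=\sum_l[\hat y_i]_l\,(b_k-b_l)\qquad(i\in\mathcal I_k).\tag{2}$$

**Alignment flow and regions of attraction.** Setting $\hat y_i\equiv\mathbf 1/K$ gives the *alignment flow*, the unnormalized form of the early dynamics in [1, 5]:

$$\dot w=\sum_k b_k\sum_{i\in\mathcal I_k}\xi_ix_i,\qquad \dot v=\Pi A,\qquad A_k=\sum_{i\in\mathcal I_k}\langle w,x_i\rangle^+.\tag{3}$$

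The neurons devoted to class $k$ form the open cone

$$\mathcal P_k=\{(w,v):\ \langle w,x_i\rangle>0\ \ \forall i\in\mathcal I_k,\quad \langle w,x_i\rangle<0\ \ \forall i\notin\mathcal I_k,\quad b_l<0\ \ \forall l\ne k\}.$$

No driven neuron leaves $\mathcal P_k$. Indeed, inside it $\dot w$ is a nonnegative combination of class-$k$ points by (2), and $\dot b_l\le0$ for $l\neq k$. The ROA $\mathcal R_k$ is the set of initial pairs from which every solution of (3) enters $\mathcal P_k$.

**Lemma 1** (Small initialization). *Consider a sequence of driven neurons whose initial values converge and whose $\hat y_i$ tend to $\mathbf 1/K$ locally uniformly. A subsequence converges locally uniformly to a solution of (3), together with the coefficients $\int_0^t\xi_i\langle y_i-\hat y_i,v\rangle$. This applies to $(w_j,v_j)/\epsilon$ along any GF solutions with a fixed shape and $\epsilon\to0$.*

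The proof is in Appendix B.1. The lemma also shows that $\mathcal R_k$ is open.

## 3 Main Result: Exponentially Small Regions of Attraction

**Theorem 1** (Lost classes). *For every $K\ge3$ there is $c>0$ such that, for all large $D$, some dataset of $n=O(D^{11})$ unit vectors satisfies Assumption 1 with $\mu_d\ge cD^{-1/2}$ and $\mu_s\ge cD^{-3}$, and has the following properties.*

1. *(**Small ROAs**) For every $v$ with $\|v\|\le1$, a uniform $w\in\mathbb S^{D-1}$ satisfies*
$$\Pr\big[(w,v)\in\mathcal R_3\cup\dots\cup\mathcal R_K\big]\le e^{-cD}.$$
2. *(**Permanent loss**) Let each $w_{j0}$ be uniform on $\mathbb S^{D-1}$ and independent of $v_{j0}$, where $\|v_{j0}\|\le1$. With probability at least $1-he^{-cD}$, the following holds for all sufficiently small $\epsilon$. Every GF solution has a time $T$ such that*
$$\phi_{\theta(t)}(x_i)=0\qquad\forall t\ge T,\ \forall i\in\mathcal I_3\cup\dots\cup\mathcal I_K.$$

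*Both properties also hold for a dataset with the same $\mu_s,\mu_d$, exactly $D-K-2$ points in every class, and norms within a factor $O(D^{11})$ of each other.*

On the event in part 2, the loss eventually stays at least $\log K$. The NC limit of [1, Theorem 1], in which every training feature is nonzero, is not reached.

**Theorem 2** (Matching bounds). *Take any dataset satisfying Assumption 1. Let $w$ and $v$ be independent and uniform on the spheres of radii $1$ and $L$. Then $\Pr[(w,v)\in\mathcal R_k]\ge\pi$ for every $k$, where*

1. *$\pi=(6K)^{-D-K}$ if $L=1$;*
2. *$\pi=\frac14(6K)^{-K}$ if $L=1$ and $\mu_d\ge2K\sqrt{2\log(4n)/D}$;*
3. *$\pi=\frac12(6K)^{-K}$ if $L\ge2K$.*

*Suppose the shape consists of $h$ independent such pairs. With probability at least $1-Ke^{-\pi h}$, for all sufficiently small $\epsilon$, every GF solution acquires a neuron in each $\mathcal P_k$ and satisfies $\mathcal L(\theta(t))\to0$.*

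The two theorems delimit how far the assumptions of [1] can be relaxed.

- **(Initialization)** With a random balanced shape, the worst-case width for learning all classes is $e^{\Theta(D)}$ for each $K\ge3$. For $K=2$ it is constant.
- **(Separability)** To learn all classes at constant width, the bound $\mu_d>1/(2K-3)$ can be weakened to order $\sqrt{\log n/D}$. It cannot be weakened to $cD^{-1/2}$.
- **(Balancedness)** Balancedness is usually adopted for convenience, but here the ratio of the layer norms decides the outcome. Multiplying the initial output weights by $2K$ reduces the required width from exponential to constant.

## 4 Detailed Discussions: Connecting Lost Classes with the Alignment Dynamics

### 4.1 Proof of the Exponential Lower Bound

**The dataset.** Fix

$$\rho=\frac1{100K},\qquad \eta=\frac{\rho^2}{16},\qquad m=D-K-2,\qquad \mu=m^{-3},$$

and let $m$ be large in terms of $K$. Take orthonormal vectors $g_0,g_1,\dots,g_m,g_*$ and put $\bar g=m^{-1/2}\sum_{j=1}^mg_j$. In $K-2$ further dimensions, center an orthonormal basis and multiply it by $\sqrt{2(K-2)}$. This gives vectors $s_3,\dots,s_K$ of equal norm with pairwise inner products $-2$. The remaining two coordinates are *idle*.

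The classes point in the directions

$$\begin{aligned}
\text{class }1:&\quad p_j=g_j+\sqrt\mu\,g_*\qquad(1\le j\le m),\\
\text{class }2:&\quad p_0=-\bar g-\eta g_0,\\
\text{class }l\ge3:&\quad q_l=g_0-\tfrac\eta2\bar g+s_l.
\end{aligned}$$

For distinct $j,j'\ge1$ and distinct $l,l'\ge3$,

$$\langle p_j,p_{j'}\rangle=\mu,\quad \langle p_j,p_0\rangle=-\tfrac1{\sqrt m},\quad \langle p_j,q_l\rangle=-\tfrac{\eta}{2\sqrt m},\quad \langle p_0,q_l\rangle=-\tfrac\eta2,\quad \langle q_l,q_{l'}\rangle=\tfrac{\eta^2}4-1.$$

This gives the stated $\mu_s$ and $\mu_d$.

Every data point is a positive multiple of one of these directions. The *mass* of a direction is the sum of its multipliers. We require the masses of $p_j$ ($j\ge1$), $p_0$ and $q_l$ to be in the ratio

$$1:\kappa:\delta,\qquad \kappa=\Theta(m^{-5}),\quad \delta=\Theta(m^{-10}).$$

For unit vectors, normalize the directions and take $m^{10}$, $m^5$ and $1$ copies, respectively. For equal class sizes, take each of $p_1,\dots,p_m$ once, and take $m$ copies of $m^{-6}p_0$ and of each $m^{-11}q_l$. We rescale time so that the masses are $1,\kappa,\delta$.

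**Coordinates of a neuron.** From now on we follow one neuron, and $j$ indexes directions. Integrating (1) direction by direction gives

$$w(t)=w(0)+\sum_{j=0}^m\beta_j(t)p_j+z(t),\qquad z=\sum_{l\ge3}\gamma_lq_l.$$

Let $u=(\langle w,g_j\rangle)_{j=1}^m$ and $V=b_1+b_2$. A unit vector $w$ is *typical* if

$$\operatorname{dist}\big(w,\operatorname{cone}\{p_0,\dots,p_m\}\big)\le\rho,\qquad \|u^+\|\ge0.6,\qquad\|u^-\|\ge0.6.$$

A driven neuron is *captured at time $t_0$* if

$$\|w\|<4m\ \text{ and }\ \|z\|<1/m\ \text{ on }[0,t_0],\qquad V(t_0)>m/2,\qquad b_l(t_0)<0\quad\forall l\ge3.$$

**Transient analysis: almost all neurons are captured.** The intuition is as follows. The cone of weights inactive on classes 1 and 2 is thin, so a typical $w$ must shrink almost to zero to enter it. Since $\|v\|\le\|w\|$, the output weight must shrink too. However, the two classes push $v$ along different pseudo-labels. If class 1 switches off early, class 2 alone cannot bring $v$ near the origin. If class 1 pushes too hard, it takes over the neuron. The neuron must therefore hover between these outcomes, which requires exponentially fine tuning.

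**Proposition 1** (Capture is overwhelmingly likely). *Fix $v$ with $\|v\|\le1$. With probability $1-e^{-\Omega(D)}$, a uniform $w\in\mathbb S^{D-1}$ is typical and every solution of (3) from $(w,v)$ is captured at some time.*

**Asymptotic analysis: capture is permanent.** Once training leaves the alignment phase, the residuals change and could in principle push a neuron back toward a neglected class. The next result excludes this for all residuals at once. It also covers neurons shared between classes 1 and 2, so no saddle-avoidance argument is needed.

**Proposition 2** (Capture is permanent). *Suppose a driven neuron has typical $w(0)$, has $\|v(0)\|\le1$, and is captured at $t_0$. Then $\langle w(t),q_l\rangle<0$ for all $t\ge t_0$ and $l\ge3$.*

Propositions 1 and 2 are proved in Appendices C and B, respectively.

*Proof of Theorem 1.* Let $(w,v)$ satisfy the conclusion of Proposition 1. By Proposition 2, each solution of (3) from this pair is eventually inactive on classes $3,\dots,K$. Since $\mathcal P_l$ is invariant, no such solution enters $\mathcal P_l$ for $l\ge3$. This proves part 1.

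By a union bound, all $h$ shapes satisfy that conclusion with probability at least $1-he^{-cD}$. Capture is defined by strict inequalities. Lemma 1 therefore shows that, for small $\epsilon$, every rescaled neuron of every GF solution is captured. Otherwise a sequence of never-captured neurons would converge to a captured one. Proposition 2 now gives part 2. ∎

### 4.2 Proof of the Matching Bounds

**An invariant subset of each ROA.** Let $C_k=\{w:\langle w,x_i\rangle\le0\ \forall i\notin\mathcal I_k\}$ and $d(w)=\operatorname{dist}(w,C_k)$. The cone $C_k$ contains all class-$k$ points.

**Proposition 3.** *Under Assumption 1, $(w,v)\in\mathcal R_k$ whenever $\langle w,x\rangle>0$ for some class-$k$ point $x$ and $d(w)<-\langle v,\tilde e_l\rangle$ for all $l\ne k$.*

*Proof.* Let $P$ be the projection onto $C_k$, so that $\nabla d^2(w)=2(w-Pw)$. For every $w$,

$$\langle w-Pw,x_i\rangle\le0\quad(i\in\mathcal I_k),\qquad \langle w-Pw,x_i\rangle\ge\langle w,x_i\rangle\quad(i\notin\mathcal I_k).\tag{4}$$

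While $b_l<0$ for all $l\ne k$, we have $b_k>0$, and (3) and (4) give $\frac{\mathrm d}{\mathrm dt}d(w)^2\le2\sum_{l\ne k}b_lA_l$. Also $\dot b_l\le\frac{K-1}KA_l$, so $\frac{\mathrm d}{\mathrm dt}\langle v,\tilde e_l\rangle^2\ge2b_lA_l$. Thus each $\langle v,\tilde e_l\rangle^2-d(w)^2$ is nondecreasing. Hence there is $\nu>0$ such that $b_l\le-\nu$ for $l\neq k$ and $b_k\ge\nu$ at all times.

Every term of $\dot w$ has nonnegative inner product with every class-$k$ point. So $x$ stays active, and all class-$k$ preactivations grow at least linearly.

Finally, put $\tilde w=w-\nu tx$. The class-$k$ terms of its derivative still have nonnegative coefficients. If $i\notin\mathcal I_k$ and $\xi_i>0$, then $\langle\tilde w,x_i\rangle\ge0$. By (4), $d(\tilde w)$ is nonincreasing. Consequently

$$\langle w(t),x_i\rangle\le d(w(0))\|x_i\|+\nu t\langle x,x_i\rangle\to-\infty\qquad(i\notin\mathcal I_k).\qquad∎$$

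*Proof of Theorem 2.* We use two standard facts about the uniform measure on $\mathbb S^{N-1}$ [14]. An open cap of Euclidean radius $r\le1$ has measure at least $(r/3)^N$. The cap $\{\langle\cdot,e\rangle\ge s\}$, for a unit vector $e$ and $s\geq0$, has measure at most $e^{-Ns^2/2}$.

Let $r=1/(2K)$, and let $\hat x$ be a normalized class-$k$ point. With probability at least $(6K)^{-K}$ we have $\|v/L-\tilde e_k\|<r$, and then $-\langle v,\tilde e_l\rangle>rL$ for $l\ne k$. It remains to ensure $\langle w,\hat x\rangle>0$ and $d(w)\le rL$.

1. Both hold if $\|w-\hat x\|<r$, which has probability at least $(6K)^{-D}$.
2. With probability at least $\frac12-ne^{-Dr^2\mu_d^2/2}\ge\frac14$, we have $\langle w,\hat x\rangle>0$ and $\cos(w,x_i)\le r\mu_d$ for all $i\notin\mathcal I_k$. Then $w+r\hat x\in C_k$.
3. Here $d(w)\le1\le rL$ always holds.

The shape meets every $\mathcal R_k$ with probability at least $1-Ke^{-\pi h}$. By Lemma 1, for small $\epsilon$ each $\mathcal P_k$ then acquires a neuron of GF.

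For such a neuron $b_k$ is positive and nondecreasing. By (2), the coefficient of $x_i$ in $\dot w$ is at least $(1-e^{-\ell_i})b_k$ for $i\in\mathcal I_k$. These points are positively correlated, so $\|\dot w\|\ge(1-e^{-\ell_i})b_k\|x_i\|$. Thus, for some $c'>0$ and all large $t$,

$$\dot{\mathcal L}=-\|\dot\theta\|^2\le-c'(1-e^{-\mathcal L/n})^2,$$

which forces $\mathcal L\to0$. ∎

**Limitations of current analysis.** The hard dataset has polynomially unequal class sizes or polynomially unequal norms. We have not optimized these exponents, and we give no explicit threshold for $\epsilon$. Theorem 2 gives vanishing loss and a devoted neuron for each class, but it does not describe the limits of the other neurons.

## 5 Conclusion

On orthogonally separable data, passing from two classes to three changes the worst-case width for learning from a small random balanced initialization from constant to $e^{\Theta(D)}$. The obstruction disappears when the inter-class separation exceeds roughly $D^{-1/2}$, or when the output layer starts out heavier by a constant factor. The remaining factor $\sqrt{\log n}$ and the joint dependence on $K$ and $D$ are left open.

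## References

[1] H. Min, Z. Zhu, R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. NeurIPS, 2025. arXiv:2510.21078.

[2] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[3] M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.

[4] H. Min, E. Mallada, R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. ICLR, 2024.

[5] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[6] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[7] Y. Wang, M. Pilanci. The convex geometry of backpropagation: Neural network gradient flows converge to extreme points of the dual convex program. ICLR, 2022.

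[8] R. Tachet, M. Pezeshki, S. Shabanian, A. Courville, Y. Bengio. On the learning dynamics of deep neural networks. arXiv:1809.06848.

[9] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.

[10] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.

[11] L. Dana, F. Bach, L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. 2025.

[12] J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097.

[13] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.

[14] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

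## A Additional Related Works

**Multi-class orthogonally separable data.** The closest work is [1], from which we take the model, the alignment dynamics and the question about their ROAs. Our proofs do not use its theorems. Invariance statements like ours for $\mathcal P_k$ appear in [1, 3, 8]. Wang and Pilanci [7] obtain global convergence with $K$ separate scalar-output networks, in which each neuron is tied to one output from the start.

**Failures of small initialization.** Boursier and Flammarion [9] give a three-point regression problem on which early alignment prevents interpolation at every width. They also work with output weights that dominate the input weights, as in Theorem 2(3). For regression on orthogonal inputs, the minimum-norm guarantee of [10] uses exponential width, but logarithmic width already suffices to interpolate [11, 12]. In Theorem 1, exponential width is needed even to fit the data.

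**Minority collapse.** In [13], minority classes become indistinguishable at the optimum of a norm-constrained model. The failure in Theorem 1 is purely dynamical. By Proposition 3, just $K$ neurons, each started at a data direction and its pseudo-label, fit the same dataset.

## B Driven Neurons under Arbitrary Residuals

### B.1 Proof of Lemma 1

Since $\|y_i-\hat y_i\|\le\sqrt2$, Grönwall's inequality makes the neurons uniformly bounded and uniformly Lipschitz on compact intervals. Pass to a subsequence along which they converge locally uniformly and the $\xi_i$ converge weak-$*$. The limit of $\xi_i$ takes values in $[0,1]$. It equals $1$ where the limiting preactivation is positive and $0$ where it is negative. The integral form of (1) and the stated coefficients therefore pass to the limit. For GF, the same bound shows that $f(x_i;\theta)/\epsilon^2$ is bounded on compact intervals, so $\hat y_i\to\mathbf 1/K$. ∎

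### B.2 Basics on the hard dataset

**Lemma 2.** *A uniform $w\in\mathbb S^{D-1}$ is typical with probability $1-e^{-\Omega(D)}$.*

*Proof.* The three functions in the definition are 1-Lipschitz. By Lévy's inequality, each deviates from its mean by more than $s$ with probability at most $2e^{-\Omega(Ds^2)}$. Since $\mathbb E\|u^\pm\|^2=m/(2D)$, the conditions on $u^\pm$ follow.

For the distance, take $\lambda_0=\eta^{-1/2}$ and $\lambda_j=(u_j+\lambda_0/\sqrt m)^+$ for $j\geq1$. The $g_j$-coordinate of $w-\sum_{j'}\lambda_{j'}p_{j'}$ has square at most $\eta mu_j^4$, and $\mathbb Eu_j^4\le3/D^2$. The other $O(1)$ coordinates together have expected norm at most $\eta\lambda_0+o(1)$. So the expected distance is at most $\sqrt{3\eta}+\sqrt\eta+o(1)\le3\rho/4$. ∎

Let $w(0)$ be typical. Projection onto the cone gives

$$w(0)=w_*+\sum_j\lambda_j(0)p_j,\qquad \lambda_j(0)\ge0,\quad\|w_*\|\le\rho,\quad\langle w_*,p_j\rangle\le0.$$

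Define

$$\lambda_j=\lambda_j(0)+\beta_j,\qquad \Lambda=\sum_{j\ge1}\lambda_j,\qquad a_j=\langle w,p_j\rangle,\qquad \omega_l=\langle w,q_l\rangle.$$

Then $w=w_*+z+\sum_j\lambda_jp_j$. Reading off the $g_0$-coordinate of $\sum_j\lambda_jp_j$, and then its coordinates along $g_1,\dots,g_m$, gives

$$\|\lambda\|\le\frac3\eta\Big\|\sum_j\lambda_jp_j\Big\|.\tag{5}$$

The coefficients remain almost nonnegative, whatever the residuals are.

**Lemma 3.** *Suppose $\|z\|\le Z$ on $[0,t]$. Suppose also that $\Lambda\le R$, with $R\geq0$, at almost every time in $[0,t]$ at which some $\dot\lambda_j<0$ with $j\ge1$. Then $\sum_{j=0}^m\lambda_j^-(t)=O(m(\mu R+Z))$.*

*Proof.* Let $M_0$ and $M_1$ be the suprema on $[0,t]$ of $\lambda_0^-$ and of $\max_{j\ge1}\lambda_j^-$. A coefficient $\lambda_j$ can decrease only while $a_j\ge0$. Moreover,

$$a_j\le\lambda_j-\frac{\lambda_0}{\sqrt m}+\mu\Lambda+2Z\quad(j\ge1),\qquad a_0\le(1+\eta^2)\lambda_0-\frac\Lambda{\sqrt m}+2Z.$$

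Since $\lambda(0)\ge0$, it follows that

$$M_1\le M_0/\sqrt m+\mu R+2Z,\qquad (1+\eta^2)M_0\le\sqrt m\,M_1+2Z.$$

Hence $M_0=O(\sqrt m(\mu R+Z))$ and $M_1=O(\mu R+Z)$. ∎

### B.3 Proof of Proposition 2

Suppose $t$ is the first time in $[t_0,\infty)$ at which some $\omega_l\ge0$. On $[t_0,t]$, the vector $z$ is constant and each $b_l$ with $l\ge3$ is nonincreasing. Therefore $V=-\sum_{l\ge3}b_l$ is nondecreasing there, and $b_l\in[-V,0]$ for $l\geq3$.

Let $s\le t$ be a time at which (1) holds and some $\dot\lambda_j<0$ with $j\ge1$. We claim that there is $s'\le s$ with

$$\Lambda(s)\le\Lambda(s'),\qquad\|w(s')\|\le8V(t).$$

If $s\le t_0$, take $s'=s$. Otherwise, (2) shows that $b_1(s)<b_k(s)$ for some $k$, so $b_1(s)<V(s)/2$. Let $s'$ be the last time in $[t_0,s]$ with $b_1\ge-V$, or $t_0$ if there is none. On $(s',s]$, the entry $b_1$ is the smallest entry of $b$, so $\Lambda$ is nonincreasing by (2).

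If $s'=t_0$, the norm bound follows from capture. If $s'>t_0$, then $-V\le b_1\le V/2$ at $s'$. At that time $\|b\|^2\le6V^2$, and so $\|w\|\le\|b\|+2\le8V$. This proves the claim.

Write $V=V(t)>m/2$. By (5), Lemma 3 applies with $R=O(\sqrt m\,V)$ and $Z=1/m$. It gives $\sum_j\lambda_j^-=O(V/m)$. On the other hand,

$$V/\sqrt2\le\|v\|\le\|w\|\le1+2\sum_j|\lambda_j|,$$

so $\sum_j\lambda_j^+\ge V/4$. For every $l\ge3$ we conclude that

$$\omega_l(t)=\langle w_*+z,q_l\rangle-\frac\eta2\Big(\lambda_0+\frac\Lambda{\sqrt m}\Big)\le O(1)+O(V/m)-\frac{\eta V}{8\sqrt m}<0.$$

This contradicts the choice of $t$. ∎

## C Neuron Alignment under the Hard Dataset

### C.1 Neurons that resist capture

Throughout this appendix, $(w,v)$ solves (3), $w(0)$ is typical and $\|v(0)\|\le1$. In particular $\|v\|\le\|w\|\le\|v\|+1$ at all times. Averaging subgradients over the copies of each direction, the flow reads

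$$\dot\beta_j=\xi_jb_1\ \ (j\ge1),\qquad \dot\beta_0=\kappa\xi_0b_2,\qquad \dot\gamma_l=\delta\bar\xi_lb_l,\qquad \dot v=\Pi A,$$

$$A_1=\sum_{j\ge1}a_j^+,\qquad A_2=\kappa a_0^+,\qquad A_l=\delta\omega_l^+\ \ (l\ge3).$$

Here $\xi_j$ and $\bar\xi_l$ are ReLU subgradients at $a_j$ and $\omega_l$. Note that $\dot b$ is locally Lipschitz.

Put $\alpha_k(t)=\int_0^tA_k$. Then $v=v(0)+\Pi\alpha$ and

$$V=V(0)+\tfrac{K-2}K(\alpha_1+\alpha_2)-\tfrac2K\sum_{l\ge3}\alpha_l.$$

As long as $t\le m^7$ and $\|w\|\le4m$, it follows that

$$\|z\|+\sum_{l\ge3}\alpha_l=O(m^{-2}),\qquad \alpha_1+\alpha_2\le3V+6,\qquad\|w\|\le3V+9.\tag{6}$$

By continuity, (6) holds as long as $t\le m^7$ and $V\le m$. Suppose $V$ reaches $m$ by time $m^7$. At the first such time, $\alpha_1+\alpha_2\ge m-2$, so $b_l<0$ for all $l\ge3$ and the neuron is captured.

Call a solution *resistant* if $V\le m$ on $[0,m^7]$. Every solution that is not resistant is therefore captured.

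**Lemma 4** (Passage near the origin). *A resistant solution has the following properties, with $c_0=\eta\rho/12$.*

1. *On $[0,m^7]$, if $\|w\|\ge2\rho$ then $A_1+a_0^+\ge c_0$.*
2. *There is $t^*\in[m^7/2,m^7]$ with $\|w(t^*)\|<2\rho$. On $[0,t^*]$ we have $\|w\|=O(1)$ and $\|w\|\le\|v\|+2\rho$.*
3. *On $[0,t^*]$, if $\|w\|\ge1/2$ and $|b_1|\le\rho$, then $b_2\le-1/5$.*

*Proof.* (1) By (5), (6) and Lemma 3, $\sum_j\lambda_j^-=O(m^{-1/2})$. Therefore

$$\|w\|^2=\langle w,w_*+z\rangle+\sum_j\lambda_ja_j\le(\rho+o(1))\|w\|+\|\lambda\|(A_1+a_0^+).$$

If $\|w\|\ge2\rho$, then $\|\lambda\|\le6\|w\|/\eta$ by (5), and the claim follows.

(2) By (6), there is $t^*\in[m^7/2,m^7]$ with $A_1+A_2=O(m^{-6})$. Then $A_1+a_0^+=O(1/m)$, so $\|w(t^*)\|<2\rho$ by part 1. The conserved quantity $\|w\|^2-\|v\|^2$ is thus at most $4\rho^2$. Also $\alpha(t^*)=O(1)$ by (6). As $\alpha$ is nondecreasing, the weights are $O(1)$ on $[0,t^*]$.

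(3) Let $r_k=\alpha_k(t^*)-\alpha_k(t)\ge0$ and $\tilde b=-\Pi(r_1,r_2,0,\dots,0)^\top$. Both $v(t)$ and $b(t)$ lie within $3\rho$ of $\tilde b$. Hence $|\tilde b_1|\le4\rho$ and $\|\tilde b\|\ge\frac12-5\rho$.

The entries $\tilde b_l$ with $l\ge3$ are nonnegative. Let $Q$ be their sum. Then $\tilde b_2=-\tilde b_1-Q$ and $\|\tilde b\|\le2Q+8\rho$. So $b_2\le-Q+7\rho\le-\frac14+13.5\rho\le-\frac15$. ∎

### C.2 Resistant neurons hover

Relabel the directions so that $u_1(0)=\max_ju_j(0)$. By typicality, $a_1(0)\ge1/(2\sqrt m)$.

**Lemma 5.** *On $[0,m]$, a resistant solution satisfies $a_1>0$, $b_1<0$ and $\dot\omega_l=\Omega(\kappa)$ for $l\geq3$. Moreover, $\dot a_0=\Omega(m^{-2})$ near every time at which $a_0\le0$.*

*Proof.* Put $N=\sum_{j\ge1}\xi_j\le m$. On $[0,t^*]$,

$$\begin{aligned}
\dot a_j&=(\xi_j+\mu N)b_1-\kappa\xi_0b_2/\sqrt m+O(\delta)\qquad(j\ge1),\\
\dot a_0&=-Nb_1/\sqrt m+O(\kappa),\\
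\dot\omega_l&=-\tfrac\eta2\big(Nb_1/\sqrt m+\kappa\xi_0b_2\big)+O(\delta).
\end{aligned}\tag{7}$$

The error in the first line is the same for all $j$, so all positive $a_j$ with $j\ge1$ move at the same speed. Let $t_1$ be the smaller of $2m$ and the first zero of $a_1$. Then $a_j\le a_1$ on $[0,t_1]$ for all $j\ge1$.

**Step 1: $\psi:=b_1+a_1/2\le m^{-4}$ on $[0,t_1]$.** Suppose $\psi>m^{-4}$ at some time before $t_1$. While $a_1>0$ and $\psi\ge m^{-4}$, we have $b_1\ge-a_1/2$ and

$$\dot b_1\ge\tfrac23a_1-O(\kappa),\qquad \dot a_1\ge b_1-\mu ma_1-O(\kappa).$$

Thus $\dot\psi\ge\psi/2-O(\kappa)\ge\psi/3$. Furthermore $a_1$ cannot reach zero, because $a_1\le m^{-4}$ would give $b_1\ge m^{-4}/2$ and $\dot a_1>0$. So $\psi$ grows exponentially until $t^*$, contradicting Lemma 4(2).

It follows that $b_1(0)<0$ and that $b_1\le m^{-4}$ on $[0,t_1]$. On this interval,

$$u_j=u_j(0)+\beta_j-\beta_0/\sqrt m\le u_j(0)+O(m^{-3}),$$

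so $\|w\|\ge\|u^-\|\ge1/2$. If also $b_1\ge-m^{-3/2}$, then $A_1\le ma_1=O(m^{-1/2})$. Parts 1 and 3 of Lemma 4 therefore give

$$t\le t_1\ \text{ and }\ b_1\ge-m^{-3/2}\quad\Longrightarrow\quad a_0>0\ \text{ and }\ b_2\le-\tfrac15.\tag{8}$$

**Step 2: $b_1<0$ on $[0,t_1)\cap[0,m]$.** Otherwise let $t_2$ be its first zero, so that $\dot b_1(t_2)\ge0$. While $t<t_1$ and $b_1>-\kappa/m$, equations (7) and (8) give

$$\dot a_j\ge b_1^++\Omega(\kappa/\sqrt m)\qquad\text{whenever }j\ge1\text{ and }a_j>0.$$

They also give $\dot A_2\le O(\kappa^2)$ and $\dot A_l=O(\delta)$ for $l\ge3$. Hence

$$\ddot b_1\ge\tfrac23b_1^++\Omega(\kappa/\sqrt m).$$

So $b_1$ and $a_1$ increase after $t_2$, and these conditions persist until time $2m$. Then $b_1(2m)\ge\Omega(\kappa/\sqrt m)(\cosh(m/2)-1)$, contradicting Step 1.

**Step 3: $t_1>m$.** Suppose not. At $t_1$ we then have $b_1\le0$, $A_1=0$ and $\|w\|\ge1/2$, so $a_0\ge c_0$. Put $\chi=b_1-\kappa b_2/\sqrt m$. Whenever $a_0>0$ and $a_j>0$ with $j\geq1$,

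$$\dot a_j=\chi+\mu Nb_1+O(\delta)=(1+\mu N)\chi+O(\kappa m^{-5/2}).\tag{9}$$

Since $a_1$ reaches zero from above, $\chi(t_1)\le O(\kappa m^{-5/2})$.

Let $t_3$ be the first time in $[t_1,t^*]$ with $A_2\le2K\sum_{k\ne2}A_k$, or $t^*$ if there is none. Then $t_3>t_1$, and on $[t_1,t_3]$,

$$\dot b_1\le-\frac{A_2}{2K},\qquad\dot b_2\ge0,\qquad\|\dot v\|\le2A_2.$$

Thus $\|v(t)-v(t_1)\|\le4K|b_1(t)|\le4K\|v(t)\|$, which yields

$$\|w(t)\|\ge\|v(t)\|\ge\frac{1/2-2\rho}{4K+1}>2\rho.$$

In particular $t_3<t^*$. Since $A_1\le A_2=O(\kappa)$, Lemma 4(1) gives $a_0\ge c_0/2$ on $[t_1,t_3]$. Hence $A_2=\Omega(\kappa)$ and $\dot\chi\le-\Omega(\kappa)$ there.

By (9) and $b_1\le0$, every positive $a_j$ with $j\geq1$ satisfies

$$\dot a_j\le O(\kappa m^{-5/2})-\Omega(\kappa)(t-t_1).$$

All these $a_j$ are nonpositive at $t_1$, so $a_j^+=O(\kappa m^{-5})$. Therefore $\sum_{k\ne2}A_k=o(\kappa)$ at $t_3$, contradicting the definition of $t_3$.

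**Step 4: the rates.** On $[0,m]$ we now have $N\ge1$ and $b_1<0$. If $b_1<-m^{-3/2}$, then (7) gives $\dot a_0=\Omega(m^{-2})$ and $\dot\omega_l=\Omega(m^{-2})$. Otherwise (8) gives $a_0>0$ and $\dot\omega_l=\Omega(\kappa)$. The first alternative is an open condition and holds whenever $a_0\le0$. ∎

### C.3 Hovering is exponentially unstable

**Lemma 6.** *Consider two resistant solutions with the same $v(0)$, both having $u_1(0)=\max_ju_j(0)$. Suppose their initial input weights differ by $\zeta g_1$, apart from the idle coordinates. Then $|\zeta|=O(me^{-m/2})$.*

*Proof.* Use primes for the second solution and $\Delta$ for the first minus the second. We may assume $\zeta>0$. Put

$$\tau(t)=\zeta+\int_0^t\Delta b_1,\qquad E=\sum_{k\ge2}|\Delta A_k|.$$

We claim that, on $[0,m]$,

$$\tau>0,\qquad\Delta A_1>\tau/2,\qquad E<\tau/12.\tag{10}$$

This holds at time $0$. Suppose it holds on $[0,t)$, where $t\le m$. Then for $k\ge2$,

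$$|\Delta\dot b_k|\le\tfrac13\Delta A_1+E\le\tfrac12\Delta A_1\le\Delta\dot b_1.$$

Since $\Delta b(0)=0$, on $[0,t]$ we obtain

$$|\Delta b_k|\le\Delta b_1=\dot\tau,\qquad\ddot\tau\ge\tau/4.\tag{11}$$

We now show that (10) holds at $t$. Write $\tau=\tau(t)$, let $\|\cdot\|_\infty$ denote the supremum on $[0,t]$, and set

$$X=\sum_{j\ge1}\|\Delta\beta_j\|_\infty,\qquad Y=\|\Delta\beta_0\|_\infty+\sum_{l\ge3}\|\Delta\gamma_l\|_\infty,\qquad S=\mu X+Y.$$

*The directions of class 1.* By Lemma 5, $\xi_1=\xi_1'=1$. Hence $\Delta\beta_1(t)=\tau-\zeta$ and $\Delta a_1(t)\ge\tau-S$. For $j\ge2$ we have $|\Delta a_j-\Delta\beta_j|\le S$ and

$$\Delta\dot\beta_j=\xi_j\Delta b_1+(\xi_j-\xi_j')b_1',\qquad b_1'<0.$$

ReLU subgradients are monotone. So this derivative is nonnegative when $\Delta\beta_j<-S$, and it is at most $\Delta b_1$ when $\Delta\beta_j>S$. Thus $-S\le\Delta\beta_j\le S+\tau$, which gives

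$$X\le m(\tau+S),\qquad\Delta A_1(t)\ge\tau-2mS.\tag{12}$$

*The other directions.* By Lemma 5, each of $a_0,\omega_3,\dots,\omega_K$ has a switching time in $[0,m]$. It is negative before that time and positive afterwards. While negative, it increases at rate $\Omega(m^{-2})$ in the case of $a_0$, and at rate $\Omega(\kappa)$ in the case of $\omega_l$.

On $[0,t]$, each of these preactivations differs between the two solutions by $O(\tau+X+Y)$. If one solution switches before $t$, the delay of the other is therefore at most this difference divided by the rate. Together with (11), this gives

$$Y=O\big(\kappa m^2+\delta/\kappa\big)(\tau+X+Y)=O(m^{-3})(\tau+X+Y).$$

Hence $S=O(m^{-3})(\tau+X)$. By (12), $X\le2m\tau$ and $S=O(m^{-2}\tau)$. It follows that

$$\Delta A_1(t)\ge(1-O(1/m))\tau,\qquad E(t)=O(\kappa m\tau).$$

So (10) holds at $t$, and by continuity on all of $[0,m]$.

Finally, (11) gives $\tau(m)\ge\zeta\cosh(m/2)$, whereas $\tau(m)=O(m)$ by Lemma 4(2). ∎

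### C.4 Proof of Proposition 1

Fix $v$. Let $\mathcal B_j$ be the set of typical $w$ such that $u_j=\max_{j'}u_{j'}$ and some solution from $(w,v)$ is resistant. By Lemma 1, this condition is closed in $(w,v)$.

Deleting two coordinates of a uniform point of $\mathbb S^{D-1}$ gives a uniform point of the unit ball $B^{D-2}$. Delete the idle ones. By Lemma 6, the image of $\mathcal B_j$ meets each line parallel to $g_j$ in a set of diameter $O(me^{-m/2})$. Since $\operatorname{vol}(B^{D-3})/\operatorname{vol}(B^{D-2})=O(\sqrt D)$, Fubini's theorem gives

$$\Pr\Big[w\in\bigcup_{j=1}^m\mathcal B_j\Big]=O\big(m^{5/2}e^{-m/2}\big).$$

By Lemma 2, $w$ fails to be typical with probability $e^{-\Omega(D)}$. For every remaining $w$, no solution is resistant, so every solution is captured. ∎
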